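\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hatSmt}{\widehat{S}^{\mathrm{mt}}_K}
\newcommand{\tildeSmt}{\widetilde{S}^{\mathrm{mt}}_K}

\begin{document}

\title{Thomson's Multitaper Method at the Cost of a Periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thomson's multitaper estimate is an average of $K$ tapered periodograms of $N$ samples, formed with Slepian tapers of half-bandwidth $W$. For $K$ close to $2NW$, Karnik, Romberg, and Davenport showed that an $\eps$-approximation to it can be evaluated at $L\ge N$ equispaced frequencies in $O(L\log L\log(NW)\log\frac1\eps)$ operations. We obtain the same error guarantee in $O(L\log L+N\log\frac1\eps)$ arithmetic operations, for every $K$ and $W$. In the range of $K$ treated previously, this bound also covers all precomputation, apart from an additive term $\log^{O(1)}\frac1\eps$. Thus, for any tolerance which is polynomially small in $N$, evaluating the multitaper estimate takes the same order of operations and memory as evaluating one periodogram with the FFT. In the statistically relevant case $K\asymp N^{4/5}$, the cost at such a tolerance falls from $O(N\log^3N)$ to $O(N\log N)$.
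\end{abstract}

\section{Introduction}

A basic task in signal processing is to estimate the power spectrum of a stationary signal from $N$ consecutive samples. The periodogram can be evaluated at $L\ge N$ equispaced frequencies with one fast Fourier transform (FFT). However, its variance does not decay with $N$, and strong spectral components leak into distant frequencies.

Thomson's multitaper method \cite{Thomson} addresses both defects by averaging $K$ periodograms, each tapered by a discrete prolate spheroidal sequence of half-bandwidth $W$ \cite{Slepian}. Direct evaluation takes $K$ FFTs, and statistical considerations call for large $K$. For a twice continuously differentiable spectrum, the mean squared error bound of \cite{AR} is optimized at $K\approx2NW\asymp N^{4/5}$. The following is known about reducing the computational cost.
\begin{itemize}
\item One vector can be approximately projected onto the leading Slepian tapers in nearly linear time \cite{FST}. This gives the multitaper estimate at a single frequency.

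\item Karnik, Romberg, and Davenport \cite[Theorems 6 and 7]{KRD} treat the whole frequency grid. If the Slepian eigenvalues satisfy $\lambda_{K-1}\ge\frac12$ and $\lambda_K\le1-\eps$, they approximate the estimate of a sample vector $x$ to within $\frac\eps K\|x\|_2^2$. Their algorithm takes $O(L\log L\log(NW)\log\frac1\eps)$ operations and $O(L\log(NW)\log\frac1\eps)$ memory. To our knowledge, it is the fastest earlier algorithm with this guarantee.

\item That algorithm spends one FFT on each eigenvalue in $(\eps,1-\eps)$. There are $O(\log(NW)\log\frac1\eps)$ of these \cite{Eig}; see \cite{GHM} for a recent multiband extension. Slepian's asymptotics \cite{Slepian} show that this order is attained, so a better eigenvalue count cannot remove the factor.
\end{itemize}

This paper makes the following contributions.
\begin{itemize}
\item We achieve the error bound of \cite{KRD} in $O(L\log L+N\log\frac1\eps)$ operations and $O(L+\log^2N\log^2\frac1\eps)$ memory. The factor $\log(NW)$ disappears, and $\log\frac1\eps$ no longer multiplies the cost of an FFT.

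\item We remove the restriction on the number of tapers. The bounds hold with absolute constants for all $K$ and $W$.

\item We bound the data-independent precomputation, which does not require computing the tapers. Under the hypotheses of \cite{KRD}, it fits within the operation count above, up to an additive $\log^{O(1)}\frac1\eps$. For arbitrary $K$ and $1\le2NW\le N-1$, it takes $N\log^{O(1)}\frac N\eps$ operations.
\end{itemize}

As in \cite{KRD}, we count operations in exact arithmetic. Field operations, comparisons, square roots, and elementary functions have unit cost. All implied constants are absolute.

Section~\ref{sec:MT} rewrites the multitaper estimate in the lag domain and records the facts we need about the prolate matrix. Section~\ref{sec:Fast} defines our approximation and states the main theorems. Section~\ref{sec:Conc} discusses what remains open. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

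\section{Thomson's Multitaper Method}
\label{sec:MT}

\subsection{Traditional view}
Throughout, $N\ge2$, $0<W<\frac12$, $1\le K\le N-1$, and $L\ge N$. We write $[N]=\{0,\ldots,N-1\}$ and $j=\sqrt{-1}$, and $\|\cdot\|$ is the operator norm. The $N\times N$ prolate matrix is
$$B[m,n]=\frac{\sin(2\pi W(m-n))}{\pi(m-n)},\qquad B[n,n]=2W.$$
It has eigenvalues $1>\lambda_0>\cdots>\lambda_{N-1}>0$, and its real orthonormal eigenvectors $s_0,\ldots,s_{N-1}$ are the Slepian tapers. The multitaper estimate of $x\in\C^N$ is
$$\hatSmt(f)=\frac1K\sum_{k=0}^{K-1}\Big|\sum_{n=0}^{N-1}s_k[n]x[n]e^{-j2\pi fn}\Big|^2=\frac1K\,x^*E_fPE_f^*x,$$
where $P=\sum_{k<K}s_ks_k^T$ and $E_f=\diag(e^{j2\pi fn})_{n\in[N]}$. The second expression is the starting point of \cite{KRD}.

\subsection{Lag domain view}
For any $N\times N$ matrix $G$,
\begin{equation}\label{eq:lag}
x^*E_fGE_f^*x=\sum_{|d|<N}c_G[d]e^{j2\pi fd},\qquad c_G[d]=\sum_{m-n=d}\overline{x[m]}\,G[m,n]\,x[n].
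\end{equation}
Given the lag sums $c_G$, we obtain the values at all $f\in[L]/L$ by folding $d$ modulo $L$ and taking one discrete Fourier transform (DFT).

In \cite{KRD}, $P$ is written as $B$ plus a correction of small numerical rank. To reach every $K$, we replace $B$ by a member of a one-parameter family. For $\tau>0$, let
$$Z=B+\tau(I-B),\qquad A=BZ^{-1},\qquad \phi_\sigma=Z^{-1}w_\sigma\quad(\sigma=1,2),$$
where $w_1[n]=\cos(2\pi W(n-\frac{N-1}2))$ and $w_2[n]=\sin(2\pi W(n-\frac{N-1}2))$. The matrix $Z$ is positive definite and Toeplitz, and $\tau=1$ gives $A=B$. Inversion preserves displacement rank \cite{KKM}, and in the present case this gives
\begin{equation}\label{eq:disp}
(m-n)A[m,n]=\frac\tau\pi\big(\phi_2[m]\phi_1[n]-\phi_1[m]\phi_2[n]\big).
\end{equation}
Hence two cross-correlations yield $c_A[d]$ for all $d\ne0$, and the diagonal of $A$ yields $c_A[0]$.

\subsection{Slepian basis eigenvalues}
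The matrix $A$ has eigenvectors $s_k$ and decreasing eigenvalues
$$\alpha_k=\frac{\lambda_k}{\lambda_k+\tau(1-\lambda_k)}\in(0,1).$$
Varying $\tau$ moves the transition between eigenvalues near $1$ and near $0$ to any desired index. Given $\eps\in(0,\frac12)$, we call $\tau$ \emph{admissible} if $\alpha_{K-1}\ge\frac\eps2$ and $\alpha_K\le1-\frac\eps2$. The value $\tau=\lambda_K/(1-\lambda_K)$ is always admissible. Under the hypotheses of \cite{KRD}, so is $\tau=1$.

The precomputation must separate $\alpha_{K-1}$ from $\alpha_K$. A crude gap bound is enough: for all $\tau>0$ and $0\le k\le N-2$,
\begin{equation}\label{eq:gap}
\alpha_k-\alpha_{k+1}\ge\frac2{\pi N}\sqrt{\alpha_k(1-\alpha_k)\,\alpha_{k+1}(1-\alpha_{k+1})}.
\end{equation}
We prove \eqref{eq:disp} and \eqref{eq:gap} in Appendix~\ref{app:A}.

\section{Fast Algorithms}
\label{sec:Fast}

Fix $\eps\in(0,\frac12)$ and an admissible $\tau$, and put
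$$Q=P-A,\qquad p=\big\lceil\log_2(128\,\eps^{-2}\log_2N)\big\rceil.$$
It remains to approximate the lag sums of $Q$. We cut $Q$ into rectangular tiles and approximate each tile using $\phi_1$, $\phi_2$, and rational functions of low degree.

We first define the approximating spaces. For a nonempty $\cJ\subset[N]$, a polynomial $r$ which is positive on $[N]$, and an integer $k\ge1$, let
\begin{equation}\label{eq:space}
\cV(\cJ,r,k)=\operatorname{span}\Big\{n\mapsto\mathbf 1_{\cJ}(n)\,\phi_\sigma[n]\,\frac{n^\ell}{r(n)}\;:\;\sigma\in\{1,2\},\ \ell\in[k]\Big\}\subset\R^N.
\end{equation}
Let $u(t)=(t+1)(N-t)/N$, so that $1\le u\le N$ on $[N]$. We form a list $\Xi(\cJ)$ as follows. For each integer $\ell\ge0$, consider the distinct values which $u$ takes on $\cJ$ in the range $[2^\ell,2^{\ell+1})$. If there are at most $p$ of them, they enter the list. Otherwise, $p$ copies of $2^\ell$ enter the list. Set
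$$r_{\cJ}(t)=\prod_{\xi\in\Xi(\cJ)}(\xi+u(t)),\qquad\cV_p(\cJ)=\cV(\cJ,r_{\cJ},\deg r_{\cJ}).$$

Next, we define the tiles. Suppose that $N\ge1024p$, and let
$$\Lambda=\lceil\log_2(N/p)\rceil,\quad R=\lceil\log_2\Lambda\rceil,\quad b=4p\Lambda,\quad T=\lceil N/(b\Lambda)\rceil,\quad h=bT.$$
Since $\Lambda\ge10$, we have $N>2^{\Lambda-1}p\ge4p\Lambda^2=b\Lambda$. It follows that
\begin{equation}\label{eq:par}
N/\Lambda\le h\le2N/\Lambda,\qquad N\le2^Rh\le4N,\qquad\Lambda\le\log_2N,\qquad R+1\le p.
\end{equation}
Let $\delta(n)=\min(n,N-1-n)$. Divide $[N]$ into two \emph{halves}, $n<N/2$ and $n\ge N/2$, and also into \emph{zones}
$$\cZ_0=\{n:\delta(n)<h\},\qquad\cZ_i=\{n:2^{i-1}h\le\delta(n)<2^ih\}\quad(1\le i\le R).$$
Let $0\le i\le R$, and let $s\in\{1,2,4,\ldots\}$ satisfy $s\le i+1$. A \emph{tile of type $(i,s)$} is a nonempty set $\cI\times\cJ$ of the following form.
\begin{itemize}
\item $\cI$ consists of the points in one half of $\cZ_i$ at which $\lfloor\delta(n)/(2^{i+1-s}h)\rfloor$ has a given value.
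\item $\cJ$ is the intersection of either half with the union of the zones $\cZ_{i'}$ for which $s\le i-i'+1<2s$.
\end{itemize}
Both $\cI$ and $\cJ$ are intervals. The \emph{left and right spaces} of the tile are
$$\cU=\begin{cases}\cV(\cI,1,\lceil2p/s\rceil)&\text{if }i\ge1,\\ \cV_p(\cI)&\text{if }i=0,\end{cases}\qquad\qquad\cV=\cV_p(\cJ).$$
If $N<1024p$, we instead use the single tile $[N]\times[N]$, with $s=1$ and $\cU=\cV=\R^N$.

Write $\Pi_{\cV}$ for the orthogonal projection onto $\cV$. For each tile, choose a real matrix $G$ such that
\begin{equation}\label{eq:G}
G=\Pi_{\cU}G\Pi_{\cV},\qquad\|G-\Pi_{\cU}Q\Pi_{\cV}\|\le2^{-p}.
\end{equation}
The slack in \eqref{eq:G} allows for an inexact precomputation. Our estimator is
$$\tildeSmt(f)=\frac1K\operatorname{Re}\Big[x^*E_f\Big(A+\sum_{\text{tiles}}\min(s,2)\,G\Big)E_f^*x\Big].$$
It obeys the same error bound as the estimator of \cite{KRD}.

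\begin{theorem}\label{thm:approx}
For all $N$, $W$, $K$, and $\eps$ as above, and every $x\in\C^N$,
$$\big|\tildeSmt(f)-\hatSmt(f)\big|\le\frac\eps K\|x\|_2^2\quad\text{for all }f\in\R.$$
\end{theorem}

On a typical tile, the degree is of order $p/s$ in one variable and $ps$ in the other. We show that the lag sums of such a tile cost $O(\frac ps\log(2s))$ operations per row, apart from Fourier transforms. This is summable over $s=1,2,4,\ldots$, and the long transforms can be shared among the tiles. The outcome is our main result.

\begin{theorem}\label{thm:fast}
For all $N$, $W$, $K$, $\eps$, and $L$ as above, and after a precomputation which does not depend on $x$, the values $\tildeSmt(f)$ at $f\in[L]/L$ can be computed in
$$O\big(L\log L+N\log\tfrac1\eps\big)$$
operations and $O(L+\log^2N\log^2\frac1\eps)$ memory, including the stored data. More precisely, the computation consists of DFTs of total length $O(L)$ and $O(N\log\frac1\eps+N(\log\log N)^2)$ further operations.
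\end{theorem}

The operation count in \cite{KRD} includes the computation of the tapers, so we must account for our precomputation as well.

\begin{theorem}\label{thm:pre}
There is an absolute constant $C_0$ such that the precomputation, including the choice of $\tau$ and of matrices satisfying \eqref{eq:G}, can be done deterministically at the following cost.
\begin{itemize}
\item[(a)] If $\lambda_{K-1}\ge\eps$ and $\lambda_K\le1-\eps$, it takes $O(N\log\frac1\eps+N(\log\log N)^2+\log^{C_0}\frac1\eps)$ operations and $O(N+\log^{C_0}\frac1\eps)$ memory.
\item[(b)] If $1\le2NW\le N-1$, then for every $K$ it takes $O(N\log^{C_0}\frac N\eps)$ operations.
\end{itemize}
\end{theorem}

The hypothesis of (a) is weaker than that of \cite{KRD}. Under it, the entire computation takes $O(L\log L+N\log\frac1\eps)$ operations whenever $\eps\ge\exp(-N^{1/C_0})$.

Polynomially small tolerances are the natural ones here. For complex Gaussian white noise of unit variance, $\|x\|_2^2$ has mean $N$ and $\hatSmt(f)$ has standard deviation $K^{-1/2}$. The error bound falls below this level only when $\eps\lesssim\sqrt K/N$. If $L\asymp N$, $K\approx2NW\asymp N^{4/5}$, and $\eps$ is a fixed negative power of $N$, the bounds of \cite{KRD} are $O(N\log^3N)$ operations and $O(N\log^2N)$ memory. Ours are $O(N\log N)$ and $O(N)$.

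A recent preprint \cite{DFT} announces an exact DFT in $O(n(\log n)^\gamma)$ operations for some $\gamma\in(0,1)$. We do not use it. By the last sentence of Theorem~\ref{thm:fast}, any such algorithm replaces $L\log L$ by $L(\log L)^\gamma$ in our bounds.

\section{Conclusions}
\label{sec:Conc}

We have shown that the multitaper estimate can be evaluated to any polynomial accuracy in $O(L\log L)$ operations, whatever the bandwidth and the number of tapers. For the usual choices of $K$ near $2NW$, this includes the precomputation.

These are results in arithmetic complexity, and we report no simulations. The algorithm uses polynomial extrapolation and rational bases which can be badly conditioned, so a floating-point implementation may need extended precision. It would be useful to have a provably stable algorithm with the same operation count. We also do not know whether the term $N\log\frac1\eps$ is necessary, or whether the extra logarithms in Theorem~\ref{thm:pre}(b) can be removed.

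\begin{thebibliography}{99}
\bibitem{Thomson} D. J. Thomson. Spectrum estimation and harmonic analysis. \emph{Proc. IEEE}, 70:1055--1096, 1982.
\bibitem{Slepian} D. Slepian. Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case. \emph{Bell Syst. Tech. J.}, 57:1371--1430, 1978.
\bibitem{AR} L. D. Abreu and J. L. Romero. MSE estimates for multitaper spectral estimation and off-grid compressive sensing. arXiv:1703.08190.
\bibitem{FST} S. Karnik, Z. Zhu, M. B. Wakin, J. Romberg, and M. A. Davenport. The fast Slepian transform. arXiv:1611.04950.
\bibitem{KRD} S. Karnik, J. Romberg, and M. A. Davenport. Thomson's multitaper method revisited. arXiv:2103.11586.
\bibitem{Eig} S. Karnik, J. Romberg, and M. A. Davenport. Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences. arXiv:2006.00427.
\bibitem{GHM} L. Gomez, H. Huber, and A. Mayeli. Displacement structure and eigenvalue bounds for multiband prolate matrices. arXiv:2610.32082.
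\bibitem{KKM} T. Kailath, S.-Y. Kung, and M. Morf. Displacement ranks of matrices and linear equations. \emph{J. Math. Anal. Appl.}, 68:395--407, 1979.
\bibitem{DFT} OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math, 2026.
\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{BT} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.
\bibitem{Newman} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11:11--14, 1964.
\bibitem{GR} L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.}, 73:325--348, 1987.
\bibitem{KK} F. K\"uch and W. Kellermann. Partitioned block frequency-domain adaptive second-order Volterra filter. \emph{IEEE Trans. Signal Process.}, 53:564--575, 2005.
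\bibitem{BGS} A. Bostan, P. Gaudry, and \'E. Schost. Linear recurrences with polynomial coefficients and application to integer factorization and Cartier--Manin operator. \emph{SIAM J. Comput.}, 36:1777--1806, 2007.
\bibitem{CC} D. V. Chudnovsky and G. V. Chudnovsky. Approximations and complex multiplication according to Ramanujan. In \emph{Ramanujan Revisited}. Academic Press, 1988.
\bibitem{AG} G. S. Ammar and W. B. Gragg. Superfast solution of real positive definite Toeplitz systems. \emph{SIAM J. Matrix Anal. Appl.}, 9:61--76, 1988.
\end{thebibliography}

\appendix

\section{Proof of Results in Section~\ref{sec:MT}}
\label{app:A}

\subsection{Proof of the displacement identity \eqref{eq:disp}}
Let $X=\diag(0,\ldots,N-1)$. By the addition formula for the sine,
$$D:=XB-BX=\tfrac1\pi(w_2w_1^T-w_1w_2^T).$$
Since $XZ-ZX=(1-\tau)D$, we have
\begin{equation}\label{eq:Zinv}
XZ^{-1}-Z^{-1}X=-(1-\tau)Z^{-1}DZ^{-1}=-\tfrac{1-\tau}\pi(\phi_2\phi_1^T-\phi_1\phi_2^T).
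\end{equation}
Therefore $XA-AX=(Z-(1-\tau)B)Z^{-1}DZ^{-1}=\tau Z^{-1}DZ^{-1}$, which is \eqref{eq:disp}.

\subsection{Proof of the gap bound \eqref{eq:gap}}
We use two facts from \cite{Slepian}. First, $s_k[N-1-n]=(-1)^ks_k[n]$. Thus a unimodular constant multiple $U_k(\omega)$ of $\sum_ns_k[n]e^{-j\omega(n-(N-1)/2)}$ is real. Second, with $\omega_0=2\pi W$ and a real constant $\vartheta_k$,
$$(F_1U_k')'+F_2U_k=0,\qquad F_1(\omega)=\cos\omega-\cos\omega_0,\qquad F_2(\omega)=\tfrac{N^2-1}4\cos\omega-\vartheta_k.$$
The next lemma follows from Sonine's classical argument \cite[\S7.31]{Szego}.

\begin{lemma}\label{lem:edge}
For every $k$, we have $U_k(\omega_0)^2\ge\lambda_k(1-\lambda_k)$.
\end{lemma}
\begin{proof}
Both $F_1$ and $F_2$ are strictly decreasing on $[0,\pi]$. Where $F_1F_2>0$, the function $\mathcal E=U_k^2+(F_1/F_2)(U_k')^2$ satisfies
$$\mathcal E\ge U_k^2,\qquad\mathcal E'=-(F_1F_2)'\,(U_k'/F_2)^2.$$
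Moreover, $\mathcal E\to U_k(\omega_0)^2$ as $\omega\to\omega_0$. This is clear if $F_2(\omega_0)\ne0$. Otherwise $F_1/F_2$ is constant, and the differential equation forces $U_k'(\omega_0)=0$.

If $F_2(\omega_0)\ge0$, then $F_1F_2$ is positive and decreasing on $[0,\omega_0)$. Hence $U_k^2\le U_k(\omega_0)^2$ there, and $\lambda_k=\frac1\pi\int_0^{\omega_0}U_k^2\le U_k(\omega_0)^2$. If $F_2(\omega_0)<0$, then $F_1F_2$ is positive and increasing on $(\omega_0,\pi]$. In that case $1-\lambda_k=\frac1\pi\int_{\omega_0}^\pi U_k^2\le U_k(\omega_0)^2$.
\end{proof}

By parity, one of the two terms in $s_k^TDs_{k+1}$ vanishes, and so
$$(\lambda_k-\lambda_{k+1})\,|s_k^TXs_{k+1}|=|s_k^TDs_{k+1}|=\tfrac1\pi|U_k(\omega_0)U_{k+1}(\omega_0)|.$$
Orthogonality gives $|s_k^TXs_{k+1}|\le\|X-\frac{N-1}2I\|\le\frac N2$. With Lemma~\ref{lem:edge}, this proves \eqref{eq:gap} for $\tau=1$. Passing to general $\tau$ multiplies both sides by $\tau/(z_kz_{k+1})$, where $z_k=\lambda_k+\tau(1-\lambda_k)$.

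\section{Proof of Results in Section~\ref{sec:Fast}}
\label{app:B}

\subsection{Local rational approximations}
Let $C=A-A^2$, and let $I_{\cJ}$ be the coordinate projection onto $\cJ$. The next lemma is a local form of the rational function argument of Beckermann and Townsend \cite{BT}, which was applied to the prolate matrix in \cite{Eig}. Here we need the approximating space itself as well as its dimension. The geometric placement of poles goes back to Newman \cite{Newman}. Polynomial expansions on graded partitions are familiar from fast multipole methods \cite{GR}.

\begin{lemma}\label{lem:local}
Let $\tau>0$. For every integer $p\ge1$ and nonempty $\cJ\subset[N]$,
$$\|C(I_{\cJ}-\Pi_{\cV_p(\cJ)})\|\le2^{-p-2}.$$
Also, $\|C(I_{\cI}-\Pi_{\cU})\|\le2^{-p-2}$ for the left space $\cU$ of every tile $\cI\times\cJ$.
\end{lemma}
\begin{proof}
For $l\in\Z\setminus[N]$, define $v_l\in\R^N$ by $v_l[n]=\sin(2\pi W(l-n))/(\pi(l-n))$. The sinc kernel is an orthogonal projection on $\ell^2(\Z)$, so $B-B^2=\sum_lv_lv_l^T$. Let $H$ have rows $\sqrt\tau\,v_l^TZ^{-1}$. Then
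$$C=\tau Z^{-1}(B-B^2)Z^{-1}=H^TH,\qquad\|H\|\le\tfrac12.$$
The row $v_l^T(lI-X)$ is a combination of $w_1^T$ and $w_2^T$. By \eqref{eq:Zinv}, the row
$$v_l^TZ^{-1}(lI-X)=v_l^T(lI-X)Z^{-1}+v_l^T(XZ^{-1}-Z^{-1}X)$$
is a combination of $\phi_1^T$ and $\phi_2^T$. That is, $n\mapsto(l-n)H[l,n]$ lies in the span of $\phi_1$ and $\phi_2$.

Suppose that $r_0$ and $r$ are real polynomials of degree at most $k$, that $r>0$ on $[N]$, and that
\begin{equation}\label{eq:sep}
|r_0|\le2^{-p}r\ \text{ on }\cJ,\qquad r_0\ne0\ \text{ and }\ |r|\le|r_0|\ \text{ on }\Z\setminus[N].
\end{equation}
For $n\in\cJ$, write
$$H[l,n]=\frac{r(l)}{r_0(l)}H[l,n]\frac{r_0(n)}{r(n)}+\frac{(l-n)H[l,n]}{r_0(l)\,r(n)}\cdot\frac{r_0(l)r(n)-r(l)r_0(n)}{l-n}.$$
The last fraction is a polynomial in $n$ of degree less than $k$. Thus the second term defines a matrix whose rows lie in $\cV(\cJ,r,k)$. The first term defines a matrix of norm at most $2^{-p}\|H\|$. Consequently,
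$$\|C(I_{\cJ}-\Pi_{\cV(\cJ,r,k)})\|\le2^{-p}\|H\|^2\le2^{-p-2}.$$

For the first claim, take $r=r_{\cJ}$ and $r_0=\prod_{\xi\in\Xi(\cJ)}(\xi-u)$. Each ratio $|\xi-u|/(\xi+u)$ is at most $1$ on $[N]$. At a point of $\cJ$, either one ratio vanishes or $p$ of them are at most $\frac13$. On $\Z\setminus[N]$ we have $u\le0$, so $|\xi+u|\le\xi-u$ and $\xi-u>0$. This verifies \eqref{eq:sep}.

For the second claim, only tiles with $i\ge1$ remain. Let $c$ be the midpoint of $\cI$, and take $r=1$ and $r_0(t)=((t-c)/(2^{i-1}h))^{\lceil2p/s\rceil}$. Then $|r_0|\ge1$ on $\Z\setminus[N]$. For $n\in\cI$,
$$\frac{|n-c|}{2^{i-1}h}\le\min(\tfrac12,2^{1-s})\le2^{-s/2}.$$
So \eqref{eq:sep} holds with $\cI$ in place of $\cJ$.
\end{proof}

\begin{lemma}\label{lem:deg}
We always have $\deg r_{\cJ}\le2p(\log_2N+1)$. If $N\ge1024p$, then $\deg r_{\cJ}\le b$. For a tile of type $(i,s)$ with $2s\le i+1$, we have $\deg r_{\cJ}\le2p(s+2)\le b$.
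\end{lemma}
\begin{proof}
Each dyadic range met by $u(\cJ)$ contributes at most $2p$ to the degree, which gives the first bound. On $[N]$, $u(n)$ depends only on $\delta(n)$, and $\frac12(\delta(n)+1)\le u(n)\le\delta(n)+1$. So $u$ takes fewer than $2^{\ell+2}$ values below $2^{\ell+1}$, and
$$\deg r_{\cJ}\le2\sum_{0\le\ell\le\log_2N}\min(p,2^{\ell+2})\le2p(\Lambda+5)\le b.$$
If $2s\le i+1$, then $\cJ$ avoids $\cZ_0$, and $u(\cJ)\subset[2^{i-2s}h,\,2^{i+1-s}h]$. This interval meets at most $s+2$ dyadic ranges. Finally, $s+2\le R+3\le2\Lambda$.
\end{proof}

\subsection{Fast convolution with a polynomial weight}
In this subsection, a \emph{sequence} is a finitely supported function $\R\to\C$. Its moment of order $\ell$ is $\sum_tt^\ell y(t)$. For a polynomial $q$ in two variables, define
$$(y*_qz)(d)=\sum_{m+n=d}q(m,n)\,y(m)\,z(n).$$
When the weight is a trigonometric polynomial, the Fourier transform turns this operation into a second-order Volterra filter. What follows can be viewed as a polynomial counterpart of the block algorithms for such filters \cite{KK}.

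To \emph{regrid} a sequence to a set of $k$ points is to replace it by the unique sequence on that set with the same moments of order less than $k$. Regridding is linear. The following lemma is the transpose of the algorithm for shifting polynomial values in \cite{BGS}.

\begin{lemma}\label{lem:regrid}
Suppose that $t_0=(\gamma'-\gamma)/T$ is not an integer. A sequence on $\gamma'+T[k']$ can be regridded to $\gamma+T[k]$ in $O((k+k')\log(k+k'))$ operations and $O(k+k')$ memory.
\end{lemma}
\begin{proof}
Let $\psi(t)=\prod_{i\in[k]}(t-i)$. By Lagrange interpolation, the new value at $\gamma+Ti$ is
$$\frac1{\psi'(i)}\sum_{i'\in[k']}\frac{\psi(t_0+i')\,y(\gamma'+Ti')}{t_0+i'-i}.$$
This is a Toeplitz product between two diagonal scalings. The scalings take $O(k+k')$ operations to form, because $\psi'(i)=(-1)^{k-1-i}\,i!\,(k-1-i)!$ and $\psi(t+1)=\psi(t)(t+1)/(t-k+1)$.
\end{proof}

Given positive integers $k$ and $T$, let $\Gamma=\frac14+T[3k]$. Write $\widetilde y$ for the regridding of $y$ to $\Gamma$, and $\cR_d$ for regridding to $d+T[2k]$. Neither $\Gamma$ nor $\Gamma+\Gamma$ contains an integer, so Lemma~\ref{lem:regrid} applies to every regridding below.

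\begin{lemma}\label{lem:reduce}
Let $q$ have degree less than $k$ in each variable. If $y$ is supported on $m+T[k]$ and $z$ on $n+T[k]$, where $m,n\in\Z$, then
$$y*_qz=\cR_{m+n}(\widetilde y*_q\widetilde z).$$
\end{lemma}
\begin{proof}
For $\ell<2k$, the polynomial $(t+t')^\ell q(t,t')$ has degree less than $3k$ in each variable. Hence $y*_qz$ and $\widetilde y*_q\widetilde z$ have the same moments of order less than $2k$. The former is supported on $m+n+T[2k]$.
\end{proof}

After regridding, the bilinear map $*_q$ on $\Gamma\times\Gamma$ is the same for all offsets $m$ and $n$. Sums over offsets therefore become ordinary convolutions, to which the DFT applies.

\begin{lemma}\label{lem:conv}
Let $1\le a\le a'\le M$. Let $q$ have degree less than $a$ in its first variable and less than $a'$ in its second. For $y$ and $z$ supported on $[M]$, the sequence $y*_qz$ can be computed in
$$O\big(M\log(2M)+Ma\log(2a'/a)\big)$$
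operations and $O(M)$ working memory. The algorithm uses a table of $O(aa')$ numbers, which can be computed from $q$ in a number of operations polynomial in $a'$.
\end{lemma}
\begin{proof}
We first give an algorithm with cost $O(Ma\log(2M/a))$ and a table of size $O(Ma)$. Take $k=a$ and $T=\lceil M/a\rceil$. For $\nu\in[T]$, let $y_\nu$ and $z_\nu$ be the restrictions of $y$ and $z$ to $\nu+T[k]$. Let $q_\nu$ be obtained from $q$ by Lagrange interpolation in the second variable at the points $\nu+T[k]$. It has degree less than $k$ in both variables, and $y_\nu*_qz_{\nu'}=y_\nu*_{q_{\nu'}}z_{\nu'}$. Lemma~\ref{lem:reduce} gives
\begin{equation}\label{eq:phase}
y*_qz=\sum_{e\in[2T]}\cR_e\Big(\sum_{\nu+\nu'=e}\widetilde y_\nu*_{q_{\nu'}}\widetilde z_{\nu'}\Big).
\end{equation}
Tabulate each $q_{\nu'}$ on $\Gamma\times\Gamma$. For each of the $9a^2$ pairs $(\gamma,\gamma')\in\Gamma\times\Gamma$, convolve $\nu\mapsto\widetilde y_\nu(\gamma)$ with $\nu'\mapsto q_{\nu'}(\gamma,\gamma')\widetilde z_{\nu'}(\gamma')$. Add the result to the inner sums of \eqref{eq:phase} at the point $\gamma+\gamma'$. These convolutions cost $O(a^2T\log(2T))$, and the regriddings cost $O(Ta\log(2a))$. This proves the preliminary bound.

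Now take $k=a'$ and $T=\lceil M/a'\rceil$. Then \eqref{eq:phase} holds with $q_{\nu'}=q$. Apply a zero-padded DFT of length $2T$ in the offset $\nu$, at each point of $\Gamma$. By bilinearity, the inner sums are recovered from $2T$ evaluations of $*_q$ on $\Gamma\times\Gamma$ by inverse DFTs. The transforms and regriddings cost $O(M\log(2M))$. After an affine change of variables, each evaluation is a problem of size $3a'$. The first algorithm solves it in $O(a'a\log(6a'/a))$ operations, with one common table of size $O(aa')$.
\end{proof}

\subsection{Intermediate results for the precomputation}
We write $\mathrm{polylog}$ for any quantity bounded by $O(\log^{O(1)}(N/\eps))$. Put $\beta=2^{-p-2}$ and $\Delta=\eps/(8N)$. For $\theta\in[\frac\eps2,1-\eps]$, define the ramp
$$\chi_\theta(t)=\min\{1,\max\{0,(t-\theta)/\Delta\}\}.$$
The trace of $\chi_\theta(A)$ certifies how close this matrix is to $P$.

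\begin{lemma}\label{lem:ramp}
For all $\tau>0$ and $\theta\in[\frac\eps2,1-\eps]$, we have $\|\chi_\theta(A)-P\|\le|\tr\chi_\theta(A)-K|$.
\end{lemma}
\begin{proof}
Suppose that $\chi_\theta(\alpha_{K-1})<1$ and $\chi_\theta(\alpha_K)>0$. Then both eigenvalues lie in $(\theta,\theta+\Delta)\subset[\frac\eps2,1-\frac\eps2]$. By \eqref{eq:gap}, they differ by at least $\eps/(2\pi N)>\Delta$, a contradiction. So $\chi_\theta(A)-P$ is positive or negative semidefinite, and its norm is at most the modulus of its trace.
\end{proof}

Let $p'$ be a sufficiently large constant multiple of $\lceil\log_2(N/\eps)\rceil$. Let $\cF$ consist of the spanning vectors in \eqref{eq:space} of all left and right spaces, together with those of $\cV_{p'}([N])$. If $N<1024p$, let $\cF$ be the standard basis instead. There are at most $2^{s+1}$ tiles of type $(i,s)$, so
\begin{equation}\label{eq:count}
\#\{\text{tiles}\}\le\sum_{i=0}^R2^{i+3}\le2^{R+4}\le32\log_2N.
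\end{equation}
The final bound also holds when there is a single tile. By Lemma~\ref{lem:deg}, $\cF$ has $\mathrm{polylog}$ elements. By the \emph{Gram data} we mean $\tr A$ and the numbers $v^Tv'$, $v^TAv'$, and $(Av)^T(Av')$ for $v,v'\in\cF$.

\begin{lemma}\label{lem:small}
Let $\tau>0$ and $\theta\in[\frac\eps2,1-\eps]$. From the Gram data, one can compute the following in $\mathrm{polylog}$ operations:
\begin{itemize}
\item a matrix $U$ whose columns are an orthonormal basis of $\operatorname{span}\cF$, represented by coefficients with respect to $\cF$;
\item approximations to $U^T(\chi_\theta(A)-A)U$ and to $\tr\chi_\theta(A)$, each with error at most $\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
Gram--Schmidt gives $U$, $A'=U^TAU$, and $U^TCU$ exactly. By Lemma~\ref{lem:local}, $\|C(I-UU^T)\|\le2^{-p'}$.

In dimension $k$, each step of the classical Jacobi method multiplies the squared off-diagonal Frobenius norm by at most $1-2/(k(k-1))$. So in $\mathrm{polylog}$ operations we obtain the eigendecomposition of a symmetric matrix $A''$ with $\|A'-A''\|_F\le2^{-p'}$. Its eigenvalues are Rayleigh quotients of $A'$, and hence lie in $[0,1]$.

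Write $\chi_\theta(t)-t=g(t)\,t(1-t)$, where
$$g(t)=\frac{\chi_\theta(t)}t-\frac{1-\chi_\theta(t)}{1-t}.$$
On $[0,1]$, the function $g$ is bounded by $2/\eps$ and has Lipschitz constant $\operatorname{Lip}(g)=O(N/\eps^2)$. Let $Y=CU$. Since $A$ and $C$ commute,
$$AY-YA''=C(I-UU^T)AU+Y(A'-A''),$$
which has Frobenius norm at most $2\sqrt N\,2^{-p'}$. Comparing entries in the eigenbases of $A$ and $A''$ gives
$$\|g(A)Y-Yg(A'')\|_F\le\operatorname{Lip}(g)\,\|AY-YA''\|_F=O(N^{3/2}\eps^{-2}2^{-p'}).$$
Thus the computable matrix $(U^TCU)g(A'')$ approximates $U^Tg(A)Y=U^T(\chi_\theta(A)-A)U$ to this accuracy. Finally,
$$\tr\chi_\theta(A)=\tr A+\tr\big(U^Tg(A)Y\big)+\tr\big(g(A)C(I-UU^T)\big),$$
and the last term has modulus at most $2N\eps^{-1}2^{-p'}$. Both errors are therefore $O(N^{5/2}\eps^{-2}2^{-p'})$, which is at most $\beta$ by the choice of $p'$.
\end{proof}

When $\tau=1$, the Gram data can be found without writing down any vector of length $N$. We use the baby-step giant-step theorem of \cite{CC}; see also \cite{BGS}. If $\Phi(t)$ is a $k\times k$ matrix of polynomials of degree at most $k$, then a product $\Phi(n_1)\cdots\Phi(n_0+1)\Phi(n_0)$ of at most $N$ factors can be computed exactly in $O(\sqrt N(k\log N)^{O(1)})$ operations.

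\begin{lemma}\label{lem:gram}
If $\tau=1$, the Gram data can be computed in $\sqrt N\,\mathrm{polylog}$ operations.
\end{lemma}
\begin{proof}
We have $\tr B=2NW$. If $N<1024p$, direct computation suffices, so assume otherwise.

Call a vector indexed by $[N]$ \emph{recursive} if $[N]$ splits into $\mathrm{polylog}$ intervals, on each of which it is a fixed linear form in a state vector satisfying $\xi[n+1]=\Phi(n)\xi[n]/\varphi(n)$. Here the initial states are known, the polynomial matrix $\Phi$ has $\mathrm{polylog}$ size and degree, and the scalar polynomial $\varphi$ has $\mathrm{polylog}$ degree and is nonzero at the steps taken.

By the quoted theorem, any state can be computed in $\sqrt N\,\mathrm{polylog}$ operations. We may therefore refine the intervals at this cost. Direct sums of states show that linear combinations of $\mathrm{polylog}$ recursive vectors are recursive. Tensor products of states show the same for the pointwise product of two. Appending a running total to the state lets us sum a recursive vector in $\sqrt N\,\mathrm{polylog}$ operations.

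Every element of $\cF$ is a combination of two vectors
$$v[n]=\mathbf 1_{\cJ}(n)\,\zeta^n\rho(n),\qquad\zeta=e^{\pm j2\pi W},\qquad\rho(n)=n^\ell/r(n),$$
where $\cJ=\{n_0,\ldots,n_1\}$, $r>0$ on $[N]$, and the degrees are $\mathrm{polylog}$. It suffices to show that $v$ and $Bv$ are recursive. For $v$, use the state $(\zeta^nn^{\ell'}/r(n))_{\ell'\le\ell}$ and the binomial theorem. This works for any nonzero $\zeta$. For $Bv$, write
$$(Bv)[m]=\zeta^m\rho(m)\,\Sigma[m]+\sum_{n\in\cJ}\frac{\sin(2\pi W(m-n))}\pi\,\frac{\rho(n)-\rho(m)}{m-n}\,\zeta^n,$$
where
$$\Sigma[m]=\sum_{d=m-n_1}^{m-n_0}\eta_d,\qquad\eta_0=2W,\qquad\eta_d=\frac{\sin(2\pi Wd)}{\pi d}\zeta^{-d}=\pm\frac{1-\zeta^{-2d}}{j2\pi d}.$$
The divided difference of $\rho$ is a polynomial in $(m,n)$ divided by $r(m)r(n)$, and we use this expression also at $m=n$. The second term of $(Bv)[m]$ is thus a combination of the recursive vectors $\zeta^{\pm m}m^{\ell'}/r(m)$. Its coefficients are sums of recursive vectors over $n\in\cJ$, so they can be computed within the stated cost.

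Finally, $\Sigma[m+1]-\Sigma[m]=\eta_{m+1-n_0}-\eta_{m-n_1}$. Hence the state $(\Sigma[m],1,\zeta^{-2m})$ satisfies a recurrence of the required kind, except at the at most two steps where a subscript is zero. We cut the intervals at those steps. The initial values of $\Sigma$ are sums of at most $N$ consecutive $\eta_d$, and are computed in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}
The matrix $QC^{-1}$ is symmetric, with eigenvalues $1/\alpha_k$ for $k<K$ and $-1/(1-\alpha_k)$ for $k\ge K$. Since $\tau$ is admissible, $\|QC^{-1}\|\le2/\eps$. For each tile, Lemma~\ref{lem:local} and \eqref{eq:G} give
$$\|I_{\cI}QI_{\cJ}-G\|\le\|(I_{\cI}-\Pi_{\cU})Q\|+\|Q(I_{\cJ}-\Pi_{\cV})\|+2^{-p}\le\frac{2^{1-p}}\eps.$$
The tiles with $s=1$ partition the sets $\cZ_i\times\cZ_i$. The other tiles partition the union of the sets $\cZ_i\times\cZ_{i'}$ with $i'<i$. Since $Q$ is real and symmetric, every $v\in\C^N$ satisfies
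$$v^*Qv=\sum_{\text{tiles}}\min(s,2)\operatorname{Re}\big[v^*I_{\cI}QI_{\cJ}v\big].$$
This also holds when there is a single tile. Taking $v=E_f^*x$ and using \eqref{eq:count}, we obtain
$$K\,\big|\tildeSmt(f)-\hatSmt(f)\big|\le2\cdot32\log_2N\cdot\frac{2^{1-p}}\eps\,\|x\|_2^2\le\eps\|x\|_2^2.$$

\subsection{Proof of Theorem~\ref{thm:fast}}
By \eqref{eq:lag} and \eqref{eq:disp}, it suffices to compute $\sum_{\text{tiles}}\min(s,2)\,c_G$. If $N<1024p$, we do so directly, in $O(N^2)=O(Np)$ operations and $O(p^2)$ memory. Assume from now on that $N\ge1024p$.

By \eqref{eq:G}, on each tile
$$\min(s,2)\,G[m,n]=\sum_{\sigma,\sigma'\in\{1,2\}}\frac{\phi_\sigma[m]}{r(m)}\;q_{\sigma\sigma'}(m,-n)\;\frac{\phi_{\sigma'}[n]}{r_{\cJ}(n)},$$
where $r=r_{\cI}$ if $i=0$ and $r=1$ otherwise. By Lemma~\ref{lem:deg}, the polynomials $q_{\sigma\sigma'}$ have degrees less than $a$ and $a'$ in their two variables, where
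\begin{equation}\label{eq:aa}
(a,a')=\begin{cases}(\lceil2p/s\rceil,\ 2p(s+2))&\text{if }i\ge1\text{ and }2s\le i+1,\\(\lceil2p/s\rceil,\ b)&\text{if }i\ge1\text{ and }2s>i+1,\\(b,\ b)&\text{if }i=0.\end{cases}
\end{equation}
In all cases, $a\le a'\le b$.

Fix $\sigma$, $\sigma'$, the half containing $\cI$, and the half containing $\cJ$. There are $16$ choices, which we treat separately. A tile then contributes $y*_qz$ to the lag sums, where $q=q_{\sigma\sigma'}$ and
$$y(m)=\mathbf 1_{\cI}(m)\frac{\overline{x[m]}\,\phi_\sigma[m]}{r(m)},\qquad z(-n)=\mathbf 1_{\cJ}(n)\frac{x[n]\,\phi_{\sigma'}[n]}{r_{\cJ}(n)}.$$
Divide each half into \emph{cells} according to the value of $\lfloor\delta(n)/h\rfloor$. Each side of a tile of type $(i,s)$ consists of at most $\kappa=2^{i+1-s}$ consecutive cells. Two observations allow the tiles to share their transforms. First, the restriction of $y$ to a cell is the same for all tiles whose set $\cI$ contains that cell. Second, $z$ depends only on the type $(i,s)$. So the number of distinct restrictions to cells is
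$$O\Big(2^R+\sum_{i,s}2^{i+1-s}\Big)=O(2^R).$$

There are integers $m_0$ and $n_0$, depending only on the halves, such that these restrictions of $y$ and $z$ are supported on intervals $m_0+\mu h+[h]$ and $n_0+\mu'h+[h]$. Consecutive cells have consecutive labels $\mu$ or $\mu'$. Recall that $h=bT$. For $\nu\in[T]$, let $y_{\mu,\nu}$ be the restriction of $y$ to $m_0+\mu h+\nu+T[b]$, and define $z_{\mu',\nu'}$ likewise. Lemma~\ref{lem:reduce} with $k=b$ gives
$$\sum_{\text{tiles}}y*_qz=\sum_{e,e'}\cR_{m_0+n_0+eh+e'}(\Theta_{e,e'}),\qquad\Theta_{e,e'}=\sum_{\text{tiles}}\ \sum_{\substack{\mu+\mu'=e\\ \nu+\nu'=e'}}\widetilde y_{\mu,\nu}*_q\widetilde z_{\mu',\nu'}.$$
Here $e$ takes $O(2^R)$ values and $e'\in[2T]$. Each $\Theta_{e,e'}$ is supported on the $6b-1$ points of $\Gamma+\Gamma$, so the array $\Theta$ has $O(N)$ entries. We evaluate the formula in three steps.

\begin{itemize}
\item \emph{Transform the inputs.} For each distinct restriction to a cell, regrid its $T$ pieces to $\Gamma$. Then take a zero-padded DFT of length $2T$ in $\nu$ at each point of $\Gamma$. These DFTs have total length $O(2^RbT)=O(N)$. The regriddings cost $O(N\log b)$.

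\item \emph{Process the tiles.} For each tile and each of the $2T$ frequencies, the remaining sum is a convolution in the cell label. DFTs of length $2\kappa$ reduce it to $2\kappa$ evaluations of $*_q$ on $\Gamma\times\Gamma$. Perform these by Lemma~\ref{lem:conv} with $M=3b$, after an affine change of variables. Invert the DFTs of length $2\kappa$, and add the result to a common array holding the DFT of $\Theta$ in $e'$. Since $\kappa\le2^R\le b$, the cost for one tile, over all frequencies, is
$$O\big(\kappa h\,[\log b+a\log(2a'/a)]\big).$$

\item \emph{Recover the lag sums.} Invert the DFTs in $e'$, apply the maps $\cR_{m_0+n_0+eh+e'}$, and add. The cost is of the same order as in the first step.
\end{itemize}

It remains to sum the costs in the second step. Over the tiles of type $(i,s)$, the quantities $\kappa h$ add up to $O(2^ih)$. Also, $\lceil2p/s\rceil\le3p/s$, because $s\le R+1\le p$. In the second case of \eqref{eq:aa}, there is one value of $s$ for each $i$, and it satisfies $s>i/2$ and $\log(2a'/a)=O(R)$. By \eqref{eq:par}, the terms $a\log(2a'/a)$ in the three cases contribute
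$$O\Big(\sum_{i=1}^R2^ih\sum_{s=1,2,4,\ldots}\frac{p\log(2s)}s\;+\;\sum_{i=1}^R2^ih\,\frac{pR}i\;+\;hb\Big)=O(Np).$$
Here we used $\sum_{i=1}^R2^i/i=O(2^R/R)$ and $hb\le8Np$.

The terms $\log b$ contribute $O(N\log(2R)\log b)$. Since $\log b=O(\log p+R)$ and $R\le p$, this is $O(Np+NR^2)$. Finally, $p=O(\log\frac1\eps+\log\log N)$ and $R=O(\log\log N)$. This proves the precise operation count. The first count follows because a DFT of any length $n\ge2$ takes $O(n\log n)$ operations.

The working memory is $O(L)$. We store $\phi_1$, $\phi_2$, the diagonal of $A$, and the values of each denominator on its own set, which is $O(N)$ numbers in all. We also store the tables of Lemma~\ref{lem:conv}. There are $O(\Lambda)$ tiles, and $a\le2p$ for all but four of them. So the tables hold $O(\Lambda pb+b^2)=O(p^2\log^2N)$ numbers, which is $O(N+\log^2N\log^2\frac1\eps)$.

\subsection{Proof of Theorem~\ref{thm:pre}}
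We first find $\tau$ and $\theta$ for which $F=\tr\chi_\theta(A)$ is close to $K$. In each case we vary one parameter over an interval on which $F$ is nonincreasing and $(N/\Delta)$-Lipschitz, with $F\ge K$ at the left endpoint and $F\le K$ at the right endpoint.

\begin{itemize}
\item In case (a), fix $\tau=1$, which is admissible, and vary $\theta$ over $[\frac\eps2,1-\eps]$. The endpoint conditions follow from $\lambda_{K-1}\ge\eps\ge\frac\eps2+\Delta$ and $\lambda_K\le1-\eps$. Lemma~\ref{lem:gram} supplies the Gram data.

\item In case (b), fix $\theta=\frac12$ and vary $\log\tau$. The Lipschitz bound holds because $\partial\alpha_k/\partial\log\tau=-\alpha_k(1-\alpha_k)$. We have $F=N$ for $\tau\le\lambda_{N-1}/3$, and $F=0$ for $\tau\ge1/(1-\lambda_0)$. By Heine's formula for Toeplitz determinants,
$$\lambda_{N-1}\ge\det B=\frac1{N!}\int_{[-W,W]^N}\prod_{k<k'}\big|e^{j2\pi f_k}-e^{j2\pi f_{k'}}\big|^2\,df\ge e^{-O(N^2\log N)}.$$
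For the last step, restrict the variables to $N$ intervals of length $1/(2N^2)$, separated by gaps of the same length, inside an arc of length $1/N\le2W$. The same argument on the complementary arc bounds $1-\lambda_0\ge\det(I-B)$. So an interval $|\log\tau|\le O(N^3)$ suffices.

A real positive definite Toeplitz system can be solved in $O(N\log^2N)$ operations \cite{AG}. For each trial value of $\tau$, we can therefore form $\phi_1$, $\phi_2$, the family $\cF$, and its image under $A$ in $N\,\mathrm{polylog}$ operations. To get the diagonal of $A$, apply $A$ to the all-ones vector and subtract the off-diagonal row sums. By \eqref{eq:disp}, these take two convolutions. Thus the Gram data cost $N\,\mathrm{polylog}$.
\end{itemize}

Now bisect the interval, evaluating $F$ to within $\beta$ by Lemma~\ref{lem:small}. Stop when the computed value is within $2\beta$ of $K$. Until then, the computed value determines the sign of $F-K$, so the current interval contains a solution of $F=K$. By the Lipschitz bound, the search stops after $O(\log(N/\eps))$ steps. Lemma~\ref{lem:ramp} then gives
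$$\|\chi_\theta(A)-P\|\le3\beta<1.$$
In case (b), this forces $\alpha_{K-1}>\frac12$ and $\alpha_K<\frac12+\Delta\le\frac34$, so $\tau$ is admissible.

Let $\widehat Q$ be the final approximation to $U^T(\chi_\theta(A)-A)U$ from Lemma~\ref{lem:small}. Then $\|\widehat Q-U^TQU\|\le4\beta=2^{-p}$. All left and right spaces lie in the range of $U$. Hence the matrices
$$G=\Pi_{\cU}\,U\widehat QU^T\,\Pi_{\cV}$$
satisfy \eqref{eq:G}. Their coefficients in the spanning vectors \eqref{eq:space} follow from the inner products $v^Tv'$ by linear algebra in $\mathrm{polylog}$ dimensions. These coefficients give the polynomials $q_{\sigma\sigma'}$, and then the tables of Lemma~\ref{lem:conv}, in $\mathrm{polylog}$ operations.

When $N\ge1024p$, we must also tabulate the denominators. They have degree at most $b$ and are needed at $O(N)$ points in all. Fast multipoint evaluation on blocks of $b$ points does this in
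$$O(N\log^2b)+\mathrm{polylog}=O\big(Np+N(\log\log N)^2\big)+\mathrm{polylog}$$
operations and $O(N)+\mathrm{polylog}$ memory. This completes the proof of (b). In case (a), $\phi_\sigma=w_\sigma$ and the diagonal of $A$ is constant. The remaining steps use
$$\sqrt N\,\mathrm{polylog}=O\big(N+\log^{O(1)}\tfrac1\eps\big)$$
operations and memory, which proves (a).

\end{document}
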